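# On the Minimax Risk of Minimum-Variance Portfolios for Gaussian Returns with Bounded Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounding the condition number regularizes a covariance matrix without sparsity assumptions, and portfolio selection is a principal reason for doing so. We determine how well any procedure can select the minimum-variance portfolio under such a bound. For $n$ independent Gaussian return vectors of dimension $p$, with $p/n\to\gamma\in(0,\infty)$ and condition number at most a fixed $\kappa$, we express the limiting minimax variance ratio through a one-dimensional estimation problem. A procedure that does not know $\kappa$ attains it. We obtain the value explicitly when $\gamma\le(1-1/\kappa)/2$, when $\gamma\ge1.08$, and when $\kappa\le14$. In the first range, a mixture of the sample portfolio and equal weights is asymptotically minimax. In the remaining explicit cases, a ridge portfolio replaces the sample portfolio, with explicit tuning if the scale is known. At $\gamma=1$ the limiting ratio is asymptotic to $\pi^2\kappa/(4\log^2\kappa)$ as $\kappa\to\infty$.

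## 1 Introduction

Condition-number-regularized covariance estimation (CondReg; Won et al., 2013) maximizes the Gaussian likelihood subject to $\operatorname{cond}(\Sigma)\le\kappa$. Oh et al. (n.d.) describe the estimate for all $\kappa$ at once. Both papers are motivated by the damage that ill-conditioning does to optimized portfolios. This raises a basic question: how good a portfolio can be built when all that is known is a bound on the condition number?

Let $x_1,\dots,x_n$ be independent $N_p(0,\Sigma)$ vectors, $X=[x_1,\dots,x_n]^T$ and $S=X^TX/n$. Fix a unit vector $e$, and call $w$ a portfolio if $e^Tw=1$. For $e=p^{-1/2}(1,\dots,1)^T$ this is the budget constraint up to scale, and $w=e$ is the equally weighted portfolio. The variance of $w$ relative to the smallest possible variance, and the associated minimax risk, are

$$
L(w,\Sigma)=(w^T\Sigma w)(e^T\Sigma^{-1}e),\qquad 
V_n(\kappa)=\inf_{\hat w}\ \sup_{\operatorname{cond}(\Sigma)\le\kappa}E\,L(\hat w,\Sigma).
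$$

The infimum is over all portfolios computed from $X$. Throughout, $\kappa>1$ is fixed as $p/n\to\gamma\in(0,\infty)$.

Two upper bounds are classical. The Kantorovich inequality gives $L(e,\Sigma)\le1+K$, where $K=(\kappa-1)^2/(4\kappa)$. For $n>p$, the sample portfolio $w_S=S^{-1}e/(e^TS^{-1}e)$ is a least squares fit with $p-1$ Gaussian regressors. It is therefore unbiased for the optimal portfolio, and

$$
E\,L(w_S,\Sigma)=1+\frac{p-1}{n-p}. \tag{1}
$$

The first bound ignores the data and the second ignores $\kappa$.

Much of the literature optimizes within a class of procedures. Frahm and Memmel (2010) and Bodnar et al. (2018) shrink $w_S$ toward a target portfolio, and Bodnar et al. (2024) add a ridge penalty. Ledoit and Wolf (2017) and Ding et al. (2024) study optimal eigenvalue shrinkage. Donoho and Ghorbani (2018) treat worst-case portfolio performance in spiked models. Lu et al. (2026) approximate an oracle spectral filter in a Krylov space, a device we also use. The closest lower bounds over all procedures that we know come from regression. Least squares is minimax without constraints (see Mourtada, 2022), and ridge regression is asymptotically minimax on spheres when the design covariance is known (Dicker, 2016). In our problem the design covariance is unknown, and the constraint ties it to the regression coefficients.

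In this paper we show that 1) $V_n(\kappa)$ has a limit $V(\kappa,\gamma)$ for every $\kappa$ and $\gamma$, given by a scalar estimation problem, and that 2) this problem has an explicit solution over a large range of parameters. For $\gamma\le(1-1/\kappa)/2$, the two classical bounds combine harmonically:

$$
\frac1{V(\kappa,\gamma)-1}=\frac{1-\gamma}{\gamma}+\frac{4\kappa}{(\kappa-1)^2}. \tag{2}
$$

Past this threshold a ridge penalty enters. We then obtain the value under a checkable inequality, which holds whenever $\gamma\ge1.08$ or $\kappa\le14$. The explicit portfolios belong to the families of Frahm and Memmel (2010) and Bodnar et al. (2024). What is new is their minimax tuning, the minimax value, and the proof that no procedure does better.

## 2 Characterization of the minimax risk

Write $a=1/\kappa$ and $\|b\|_M^2=b^TMb$. The loss is scale invariant, so we normalize to $aI\preceq\Sigma\preceq I$. Say that a sequence of such matrices has *type* $(H,G)$ if its eigenvalue distributions converge weakly to $H$ and its spectral measures $W\mapsto e^T1_W(\Sigma)e$ converge weakly to $G$. Every sequence has a subsequence with a type.

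We rely on the following known results. Part (a) is due to Silverstein (1995) and Silverstein and Choi (1995). Part (b) is a case of Rubio and Mestre (2011, Theorem 1).

**Proposition 1.** *Let $\Sigma$ have type $(H,G)$.*

*(a) For $\operatorname{Im}z>0$, the equation*
$$
z=u+\gamma\int\frac{su}{u-s}\,dH(s) \tag{3}
$$
*has a unique solution $u=u(z)$ with $\operatorname{Im}u>0$. The function $-1/u$ is the Stieltjes transform of the limiting eigenvalue distribution of $XX^T/n$, which has compact support. The function $u$ extends continuously to $\mathbb R\setminus\{0\}$.*

*(b) If $\operatorname{Im}z>0$ or $z<0$, and the matrices $\Theta$ are deterministic with bounded trace norm, then*
$$
\operatorname{tr}\Theta\{z(S-z)^{-1}-u(\Sigma-u)^{-1}\}\to0\quad\text{almost surely.}
$$

We also use that $\|S\|$ has bounded moments, and that $\|S\|\le R:=1+(1+\sqrt\gamma)^2$ with probability tending to one. For $\lambda>0$, the number $\rho=-u(-\lambda)$ is the unique positive solution of

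$$
\lambda=\lambda_H(\rho):=\rho\Big\{1-\gamma\int\frac{s}{s+\rho}\,dH(s)\Big\}. \tag{4}
$$

We now define the scalar problem. For $t\in[a,1]$, the function $1/\{t-u(z)\}$ preserves the upper half-plane and behaves as $-1/z$ at infinity. Hence

$$
\int\frac{P_t(dx)}{x-z}=\frac1{t-u(z)} \tag{5}
$$

defines a probability measure $P_t$ depending on $H$. It is a size-biased form of the eigenvector overlap distribution of Ledoit and Péché (2011). Since $u<0$ on the negative axis and $u(z)\sim z$, it has compact support in $[0,\infty)$ and no atom at $0$. On the open set $\mathcal B=\{x>0:\operatorname{Im}u(x)>0\}$ it has density $\operatorname{Im}u/(\pi|t-u|^2)$. Its remaining mass lies on $\{x:u(x)=t\}$.

Suppose that we observe a single draw from $P_t$ and estimate $1/t$ under relative squared error. For a prior $\Pi$ on $[a,1]$, put

$$
r_t(\Phi)=\int\{1-t\Phi(x)\}^2P_t(dx),\qquad r(H,\Pi)=\inf_\Phi\int r_t(\Phi)\,d\Pi(t).
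$$

An observation outside $\mathcal B$ reveals $t$. Therefore

$$
r(H,\Pi)=\int_{\mathcal B}v(x)\,dx,\qquad 
v(x)=\frac{\operatorname{Im}u(x)}\pi\min_{\phi\in\mathbb R}\int\frac{(1-t\phi)^2}{|t-u(x)|^2}\,d\Pi(t). \tag{6}
$$

The constant rule $\Phi=2/(1+a)$ shows that

$$
r(H,\Pi)\le(1-a)^2/(1+a)^2<1. \tag{7}
$$

To relate this problem to portfolios, set $b_*=\Sigma^{-1}e$ and $\theta=e^T\Sigma^{-1}e$. If $e^Tb\ne0$, then

$$
1-\frac1{L(b/e^Tb,\Sigma)}=\min_{c\in\mathbb R}\frac{\|cb-b_*\|_\Sigma^2}{\theta}. \tag{8}
$$

Proposition 1(b) allows $S(S-z)^{-1}$ to be replaced by $\Sigma(\Sigma-u)^{-1}$ in bilinear forms. By (5) and polarization,

$$
e^Tg_1(\Sigma)\,S\varphi(S)\,g_2(\Sigma)e\ \to\ \iint g_1(t)g_2(t)\varphi(x)\,t\,P_t(dx)\,dG(t) \tag{9}
$$

in probability, for continuous $g_1,g_2,\varphi$. The same holds if $\varphi$ is restricted to an interval with closure in $\mathcal B$. We always pair $G$ with the prior $d\Pi\propto t^{-1}dG$.

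The first lemma turns a scalar rule into a portfolio.

**Lemma 1.** *Let $\Sigma$ have type $(H,G)$. For finitely many $\lambda_j>0$, with $\rho_j$ given by (4), and real coefficients $A,B_j$, put*
$$
\Phi(x)=A+\sum_j\frac{B_j}{x+\lambda_j},\qquad f(x)=A+\sum_j\frac{\lambda_j}{\rho_j}\,\frac{B_j}{x+\lambda_j}.
$$
*Then $\theta^{-1}\|f(S)e-b_*\|_\Sigma^2\to\int r_t(\Phi)\,d\Pi(t)$ in probability.*

**Proof.** Let $y$ be a further independent observation and $S_+=S+yy^T/n$. The Sherman–Morrison formula gives
$$
y^T(S_++\lambda)^{-1}e=\frac{y^T(S+\lambda)^{-1}e}{1+y^T(S+\lambda)^{-1}y/n}.
$$
Given $X$, the denominator has variance $O(1/n)$ and mean $1+n^{-1}\operatorname{tr}\Sigma(S+\lambda)^{-1}$. This mean tends to $\rho/\lambda$ by Proposition 1(b) and (4). The denominator is at least one and the numerator has bounded fourth moments. Hence $y^Tf(S)e-y^T\Phi(S_+)e\to0$ in $L^2$.

By exchangeability of the $n+1$ observations,
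$$
E\|f(S)e-b_*\|_\Sigma^2=E\big[y^T\{f(S)e-b_*\}\big]^2=E\|\Phi(S_+)e-b_*\|_{S_+}^2+o(1).
$$
By (9), the right side tends to $\iint\{\Phi(x)-1/t\}^2\,t\,P_t(dx)\,dG(t)$. Dividing by $\theta\to\int t^{-1}dG$ gives convergence of the means.

Finally, $\|X(S+\lambda)^{-1}\|\le\sqrt{n/\lambda}$. Thus $\|f(S)e-b_*\|_\Sigma$ is an $O(n^{-1/2})$-Lipschitz function of $X$, and its variance is $O(1/n)$ by the Gaussian Poincaré inequality. □

Could a procedure gain by using the individual eigenvectors of $S$ in an irregular way? The second lemma excludes this. Let $\Pi$ have $k$ atoms, and let $J$ be a symmetric $k\times k$ matrix whose spectral measure at the first coordinate vector is $G$. Let $T$ be diagonal of order $p-k$, with entries in $[a,1]$ whose empirical distribution tends to $H$. Consider the prior

$$
\Sigma=U(J\oplus T)U^T, \tag{10}
$$

where $U$ is uniform among the orthogonal matrices with first column $e$.

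**Lemma 2.** *Under the prior (10), every sequence of portfolios satisfies*
$$
\liminf_{n\to\infty}E\,L(\hat w,\Sigma)\ge\{1-r(H,\Pi)\}^{-1}.
$$

**Proof.** See Appendix 1. □

The matching upper bound is attained by the following procedure.

---
**Algorithm 1** Adaptive portfolio

1. Hold out $\lfloor n^{1/2}\rfloor$ observations, and compute the sample covariance matrix $S_0$ of the others.
2. Form $\mathcal K=\operatorname{span}\{S_0^je:0\le j\le n^{1/4}\}$.
3. Return the portfolio $w\in\mathcal K$ that minimizes $\sum_i(x_i^Tw)^2$ over the held-out observations.
---

**Theorem 1.** *For every $\kappa>1$ and $\gamma\in(0,\infty)$,*
$$
V_n(\kappa)\to V(\kappa,\gamma)=\frac1{1-r^*},\qquad r^*=\sup_{H,\Pi}r(H,\Pi),
$$
*where $H$ and $\Pi$ range over the probability measures on $[1/\kappa,1]$. The worst-case risk of Algorithm 1 over $\operatorname{cond}(\Sigma)\le\kappa$ has the same limit. So does the minimax risk over the smaller class $aI\preceq\Sigma\preceq I$.*

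**Proof.** For $x\in\mathcal B$, the integrand $v(x)$ in (6) is weakly continuous in $\Pi$. By Fatou's lemma, the supremum may be restricted to finitely supported $\Pi$. Lemma 2 then gives the lower bound for both classes.

Algorithm 1 is scale invariant, so it suffices to bound its risk along sequences having a type. Applying (1) within $\mathcal K$, conditionally on $S_0$, shows that this risk is
$$
\{1+O(n^{-1/4})\}\,E\min_{w\in\mathcal K,\ e^Tw=1}L(w,\Sigma).
$$
The minimum is at most $1+K$ because $e\in\mathcal K$.

By the Stone–Weierstrass theorem, the functions $\Phi$ in Lemma 1 are dense in $L^2(\int P_t\,d\Pi)$. Choose one whose average risk is below one and arbitrarily close to $r(H,\Pi)$. Approximate the corresponding $f$ uniformly on $[0,R]$ by a polynomial. That polynomial in $S_0$ sends $e$ into $\mathcal K$ for all large $n$. Lemma 1 and (8) show that the minimum is at most $\{1-r(H,\Pi)\}^{-1}+o_P(1)$. Since it is bounded, the same upper limit holds for its expectation. □

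## 3 Explicit minimax path

We solve the scalar problem by finding a rule that is Bayes for a prior on $\{a,1\}$ and has its largest risk at those two points. Equations (4) and (5) give

$$
\int\frac{P_t(dx)}{x+\lambda}=\frac1{t+\rho},\qquad
\int\frac{P_t(dx)}{(x+\lambda)(x+\lambda')}=\frac1{(t+\rho)(t+\rho')\{1-\Gamma(\rho,\rho')\}}, \tag{11}
$$

where

$$
\Gamma(\rho,\rho')=\gamma\int\frac{s^2\,dH(s)}{(s+\rho)(s+\rho')}\le\frac\gamma{(1+\rho)(1+\rho')}. \tag{12}
$$

For $\Phi(x)=A+B/(x+\lambda)$, it follows that

$$
r_t(\Phi)=\Big(1-At-\frac{Bt}{t+\rho}\Big)^2+\frac{\Gamma(\rho,\rho)}{1-\Gamma(\rho,\rho)}\Big(\frac{Bt}{t+\rho}\Big)^2. \tag{13}
$$

If $\gamma<1$, this remains valid at $\lambda=\rho=0$ by monotone convergence.

When $H$ is the point mass $\delta_c$, equation (3) says that $u(x)$ is a root, in $t$, of
$$
D_t(x)=t^2-(x+c-\gamma c)t+cx.
$$
This gives a simple test for a Bayes rule.

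**Lemma 3.** *Let $H=\delta_c$ and $\lambda\ge0$. Suppose that for $t=a$ and $t=1$ the risk $r_t(\Phi)$ is finite and*
$$
1-t\Phi(x)=k_tD_t(x)/(x+\lambda),
$$
*with $k_a>0>k_1$. Then $\Phi$ is Bayes for a prior with support $\{a,1\}$.*

**Proof.** The function $D_t$ equals $|t-u|^2$ on $\mathcal B$ and vanishes where $u=t$. Thus $D_t(x)P_t(dx)=\pi^{-1}\operatorname{Im}u(x)\,dx$ does not depend on $t$. Choose $\Pi$ so that $ak_a\Pi\{a\}+k_1\Pi\{1\}=0$. Then the signed measure $\int t\{1-t\Phi(x)\}P_t(dx)\,d\Pi(t)$ vanishes. This is the normal equation for the Bayes rule. □

For $\gamma>(1-a)/2$, the solution is described by angles $0<\alpha<\beta$, with $\alpha+\beta<\pi/2$, that satisfy

$$
a=\frac{\tan\alpha}{\tan\beta}\cos(\alpha+\beta),\qquad 
\frac{1-a}{\sqrt\gamma}=\frac{\sin(\alpha+\beta)}{\cos\alpha}. \tag{14}
$$

These angles exist and are unique. Indeed, the first equation determines them from $C=\cos(\alpha+\beta)\in(a,1)$. As $C$ increases, both $\alpha+\beta$ and $\tan\alpha/\tan\beta$ decrease, and hence so does $\alpha$. The last expression in (14) therefore decreases continuously from $\sqrt{2(1-a)}$ to $0$. Put

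$$
\varepsilon=\sqrt\gamma\,\frac{\sin\beta}{\cos\alpha},\qquad 
\rho=\frac{\sqrt\gamma}{\sin\beta}-1,\qquad 
B=\gamma\,\frac{\cos\beta}{\cos\alpha}. \tag{15}
$$

---
**Algorithm 2** Explicit portfolio

1. If $\gamma\le(1-a)/2$, set $\omega=K/\{K+\gamma/(1-\gamma)\}$ and return $\omega w_S+(1-\omega)e$.
2. Otherwise, compute $\rho$ and $B$ from (14) and (15).
3. Solve $n^{-1}\operatorname{tr}(XX^T/n+\hat\lambda)^{-1}=1/\rho$ for $\hat\lambda>0$. If there is no solution, return $e$.
4. Return the portfolio proportional to $e+(B\hat\lambda/\rho)(S+\hat\lambda)^{-1}e$.
---

**Theorem 2.** *(a) If $\gamma\le(1-a)/2$, then (2) holds, and Algorithm 2 is asymptotically minimax over $\operatorname{cond}(\Sigma)\le\kappa$. An asymptotically least favourable prior is carried by matrices with eigenvalues $a,c,\dots,c,1$, where $c=(1+a)/\{2(1-\gamma)\}$.*

*(b) If $\gamma>(1-a)/2$, then $V(\kappa,\gamma)\ge1/(1-\varepsilon^2)$. Equality holds provided that*
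$$
q(t):=t^2-(1-a-2\rho-2B)t+\kappa\rho^2(1-\varepsilon^2)\ge0\quad\text{for }a\le t\le1. \tag{16}
$$
*In that case Algorithm 2 is asymptotically minimax over $aI\preceq\Sigma\preceq I$, and an asymptotically least favourable prior is carried by matrices with eigenvalues $a,1,\dots,1$.*

*(c) In case (b), condition (16) holds if $\gamma\ge1.08$ or $\kappa\le14$.*

**Proof.** (a) Put $m=(1+a)/2$, $h=(1-a)/2$ and $\tau=\gamma/(1-\gamma)$. The hypothesis ensures that $c=m(1+\tau)\in[a,1]$. Take $H=\delta_c$ and $\Phi(x)=A_0+B_0/x$, where
$$
A_0=\frac{m\tau}{h^2+m^2\tau},\qquad B_0=\frac{h^2}{h^2+m^2\tau}.
$$
Then $A_0m+B_0=1$ and $A_0a+B_0c=m$, so
$$
(1-A_0t)(t-m)+B_0(c-t)=-A_0(t-a)(t-1).
$$
Since $D_t(x)=(c-t)x+t(t-m)$, Lemma 3 applies with $\lambda=0$ and $k_t=B_0/(m-t)$. By (13),
$$
r_a(\Phi)=r_1(\Phi)=\tau h^2/(h^2+m^2\tau).
$$
Lemma 2 shows that $V$ is at least the value in (2).

Conversely, $L(w,\Sigma)-1=\theta\|w-b_*/\theta\|_\Sigma^2$. By unbiasedness and (1), the risk of Algorithm 2 is
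$$
1+\omega^2\frac{p-1}{n-p}+(1-\omega)^2\{L(e,\Sigma)-1\}\le1+\frac{\tau K}{\tau+K}+o(1).
$$
This is the value in (2).

(b) Equations (14) and (15) give

$$
1-a=\sqrt\gamma(\sin\beta+\cos\beta\tan\alpha),\quad 
a+\rho=\frac{\sqrt\gamma\,a}{\sin\alpha},\quad 
\frac{Ba}{a+\rho}=\sqrt\gamma\cos\beta\tan\alpha. \tag{17}
$$

Thus $(a+\rho)/(1+\rho)=a\sin\beta/\sin\alpha>a$, so $\rho>0$. Also $\gamma/(1+\rho)=\sqrt\gamma\sin\beta<1$, so $\lambda_H(\rho)>0$ for every $H$.

Let $\Phi_H(x)=1+B/\{x+\lambda_H(\rho)\}$. By (12) and (13),
$$
r_t(\Phi_H)\le\bar r(t):=\Big(1-t-\frac{Bt}{t+\rho}\Big)^2+\tan^2\beta\,\Big(\frac{Bt}{t+\rho}\Big)^2,
$$
with equality for $H=\delta_1$. From (15) and (17), $\bar r(a)=\bar r(1)=\varepsilon^2$.

Take $H=\delta_1$ and $\lambda=\lambda_H(\rho)=\rho(1-\sqrt\gamma\sin\beta)$. The roots of $t\mapsto D_t(-\lambda)$ are $-\rho$ and $\lambda/\rho$, so (17) gives $D_a(-\lambda)=-aB$. Consequently
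$$
D_a(x)=(1-a)(x+\lambda)-aB,\qquad D_1(x)=\gamma.
$$
Lemma 3 applies with $k_a=1$ and $k_1=-B/\gamma$. Hence $r^*\ge\varepsilon^2$, and the prior (10) has the stated eigenvalues.

The quartic $(t+\rho)^2\{\varepsilon^2-\bar r(t)\}$ vanishes at $a$ and $1$. Its coefficients of degrees four, three and zero are $-1$, $2-2\rho-2B$ and $-\rho^2(1-\varepsilon^2)$. It therefore equals $(1-t)(t-a)q(t)$. Under (16), we obtain $r_t(\Phi_H)\le\varepsilon^2$ for all $H$ and $t\in[a,1]$, so $r^*=\varepsilon^2$.

Along a sequence of type $(H,G)$, Proposition 1(a) and monotonicity give $\hat\lambda\to\lambda_H(\rho)$. By Lemma 1 and (8), the loss of Algorithm 2 is then at most $1/(1-\varepsilon^2)+o_P(1)$. This loss is bounded, because the matrix applied to $e$ in step 4 has eigenvalues in $[1,1+B/\rho]$. The risk bound follows.

(c) By (7), $\kappa(1-\varepsilon^2)\ge4/(1+a)^2$. Hence
$$
\frac{q(t)}t\ge\frac{4\rho}{1+a}+2\rho+2B-(1-a)\ge(1-a)(6\rho+2B-1).
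$$
For $\gamma>1$, the inequality $\sqrt\gamma\sin\beta<1$ gives $\rho>\gamma-1$ and $B>\sqrt{\gamma(\gamma-1)}$. The last expression is thus positive when $\gamma\ge1.08$.

For $\kappa\le14$ we show that $2B\ge1-a$, which implies (16). Write $C=\cos(\alpha+\beta)=ay^2$, where $y>1$. By (14) and (15), the desired inequality is equivalent to
$$
1-\cos(\beta-\alpha)\le(1+C)(C-a)/(1-a).
$$
We have $\sin(\beta-\alpha)=\sin(\alpha+\beta)(y^2-1)/(y^2+1)$, so the left side is at most $(y-1)^2/(y^2+1)$. The right side is at least $a(y^2-1)$. It suffices that $\kappa(y-1)\le(y+1)(y^2+1)$. With $d=y-1$, the latter product is $4+6d+4d^2+d^3\ge14d$. □

**Remark 1.** For fixed $\gamma<1/2$, the two forms of Algorithm 2 meet at $\kappa=1/(1-2\gamma)$. Beyond this knot, a ridge penalty brings no asymptotic minimax gain. Step 4 is the plug-in portfolio of a covariance estimate whose eigenvalues lie between $\rho/(\rho+B)$ and $1$. Like CondReg, this estimate imposes a floor and a ceiling, but it does so through a linear fractional map of the sample eigenvalues. The next result shows that truncation has a price.

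**Corollary 1.** *Suppose that Theorem 2(a) applies, or that Theorem 2(b) applies and (16) holds. Then the CondReg plug-in portfolio is not asymptotically minimax, however its regularization parameter is chosen from the data.*

**Proof.** Use the least favourable prior. Let $\hat w$ be the CondReg portfolio and $w^*$ the output of Algorithm 2. Apply Lemma 2 to $(\hat w+w^*)/2$. The parallelogram identity and $\theta\Sigma\succeq aI$ give
$$
\liminf E\,L(\hat w,\Sigma)\ge V(\kappa,\gamma)+\tfrac a2\liminf E\|\hat w-w^*\|^2.
$$

Both portfolios are functions of $S$ applied to $e$. On a compact interval of positive length in $\mathcal B$, the function for $w^*$ converges in probability to $c_1+c_2/(x+\lambda)$, with $c_1,c_2>0$. In case (a) this uses $e^TS^{-1}e\sim n\theta/\chi^2_{n-p+1}$.

The function for $\hat w$ is a multiple of $1/\min\{\max(x,x_-),x_+\}$ for some $x_-\le x_+$ (Won et al., 2013). On the interval, such functions form a cone over a compact family of positive continuous functions. The cone does not contain $c_1+c_2/(x+\lambda)$, which is neither constant nor proportional to $1/x$ on any subinterval. The spectral measure of $S$ at $e$ has a positive limiting density on the interval, by (9). Hence $\|\hat w-w^*\|$ is bounded away from zero with probability tending to one. □

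It remains to describe the far end of the path, where the cost of ill-conditioning changes order at $\gamma=1$.

**Theorem 3.** *Let $\kappa\to\infty$ with $\gamma$ fixed.*

*(a) If $\gamma<1$, then $V(\kappa,\gamma)\to1/(1-\gamma)$.*

*(b) If $\gamma=1$, then $V(\kappa,1)\sim\pi^2\kappa/(4\log^2\kappa)$.*

*(c) If $\gamma>1$, then $V(\kappa,\gamma)$ is of exact order $\kappa$. For $\gamma\ge1.08$,*
$$
V(\kappa,\gamma)\sim\frac{\kappa}{2+2\sqrt{\gamma/(\gamma-1)}}.
$$

**Proof.** (a) The upper bound is (1), and (2) settles the case $\gamma<1/2$. For $1/2\le\gamma<1$, the second equation in (14) keeps $\alpha$ away from zero. The first then forces $\alpha+\beta\to\pi/2$. Hence $\varepsilon^2\to\gamma$, and Theorem 2(b) gives the lower bound.

(b) See Appendix 2.

(c) Here $\sin(\alpha+\beta)\le\gamma^{-1/2}<1$. Thus $\alpha=O(a)$ and $\cos(\alpha+\beta)\to\sqrt{1-1/\gamma}$. By (14),
$$
\varepsilon=\frac{1-a}{\cos\alpha\,\{1+a/\cos(\alpha+\beta)\}},
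$$
so $1-\varepsilon^2\sim2a\{1+\sqrt{\gamma/(\gamma-1)}\}$. Theorem 2 and the bound $V\le1+K$ complete the proof. □

**Remark 2.** Condition (16) can fail. For fixed $1/2<\gamma<1$ and $\kappa\to\infty$, we have $\rho=O(a)$ and $B\to\sqrt{\gamma(1-\gamma)}<1/2$, so $q$ takes negative values on $[a,1]$. Where (16) fails, Theorem 1 still characterizes the limit and Algorithm 1 still attains it, but we have no closed form.

## Appendix 1

The proof of Lemma 2 uses a deterministic fact about compressions.

**Lemma 4.** *Fix $k$ and $R$. There is a function $\zeta(\delta)$, independent of the dimension and tending to zero with $\delta$, with the following property. Let $0\preceq M,M'\preceq RI$ have the same eigenvalues and satisfy $\|M-M'\|\le\delta$. Let $l,l'$ be the decreasingly ordered eigenvalues of their compressions to a common subspace of codimension $k$. Then*
$$
\max_j\Big|\sum_{i\le j}(l_i-l_i')\Big|\le\zeta(\delta).
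$$

**Proof.** Put $\Delta(\varphi)=\sum_i\{\varphi(l_i)-\varphi(l_i')\}$. By Cauchy interlacing, the counting functions of $l$ and $l'$ differ by at most $k$. Hence $|\Delta(\varphi)|\le k\|\varphi'\|_{L^1[0,R]}$ for absolutely continuous $\varphi$.

Let $F$ be the rank-$k$ projection onto the complement of the subspace. Then $\sum_il_i^d=\operatorname{tr}(M-FM)^d$. In the expansion of this power, every term except $\operatorname{tr}M^d=\operatorname{tr}M'^d$ contains $F$. Thus $|\Delta(x^d)|\le2^dkdR^{d-1}\delta$.

The derivatives of the functions $(x-y)_+$, $0\le y\le R$, form a compact subset of $L^1[0,R]$. They can be approximated to any accuracy by a finite set of polynomials. The two bounds therefore give $\sup_y|\Delta\{(x-y)_+\}|\le\zeta(\delta)$ with $\zeta(\delta)\to0$. To finish, use
$$
\sum_{i\le j}l_i=\min_{0\le y\le R}\Big\{jy+\sum_i(l_i-y)_+\Big\}.\qquad\square
$$

**Proof of Lemma 2.** *Step 1: reduction to an in-sample error.* Let $\bar L<\infty$ be the average risk of $\hat w$ under (10). Note that $\theta=\int t^{-1}dG$ is constant under this prior. Draw $n+1$ observations. For the rest of the proof, $X$ contains all of them and $S=X^TX/n$.

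Let $\hat w_{-i}$ be the portfolio computed without $x_i$. Then
$$
E(x_i^Tb_*)^2=\theta,\qquad E\{(x_i^Tb_*)(x_i^T\hat w_{-i})\}=1,\qquad E(x_i^T\hat w_{-i})^2=\bar L/\theta.
$$
So $(\theta/\bar L)\,x_i^T\hat w_{-i}$ estimates $x_i^Tb_*$ with mean squared error $\theta(1-1/\bar L)$. The best estimate is $x_i^T\bar b$, where $\bar b=E(b_*\mid X)$. Averaging over $i$ gives

$$
\theta(1-1/\bar L)\ge\frac n{n+1}E\|b_*-\bar b\|_S^2. \tag{18}
$$

*Step 2: approximate symmetry of the posterior.* Let $\mathcal C\subset\mathcal B$ be a finite union of compact intervals. Partition it into finitely many intervals $W_j$ of positive length at most $\delta$, with left endpoints $y_j$. Put $E_j=1_{W_j}(S)$. Let $Q_j$ project onto the part of the range of $E_j$ orthogonal to $e$. Write $d_j=\operatorname{rank}Q_j$ and $Q=\sum_jQ_j$.

Let $\mathcal O$ be the product of the orthogonal groups of the ranges of the $Q_j$, acting as the identity elsewhere. This group depends only on $X$. Every $O\in\mathcal O$ fixes $e$ and satisfies $\|O^TSO-S\|\le\delta$.

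Split $U=(U_1,U_2)$ after the $k$th column. Then $b_*$ is the first column of $U_1J^{-1}$. Integrating out $U_2$, the posterior density of $U_1$ with respect to its prior is
$$
\mathfrak p(U_1)\propto\exp\Big[-\frac n2\big\{\operatorname{tr}(J^{-1}U_1^TSU_1)+\psi(l)\big\}\Big].
$$
Here $l$ lists, in decreasing order, the eigenvalues of the compression of $S$ to the orthogonal complement of $U_1$, and
$$
\psi(l)=-\frac2n\log\int\exp\Big\{-\frac n2\sum_il_i(YT^{-1}Y^T)_{ii}\Big\}\,dY,
$$
with $dY$ the Haar probability on the orthogonal group of order $p-k$.

The function $\psi$ is symmetric and concave, and its partial derivatives lie in $[1,\kappa]$. At a decreasing vector they are therefore nondecreasing in $i$. Summation by parts, along the segment joining two decreasing vectors, gives
$$
|\psi(l)-\psi(l')|\le2\kappa\max_j\Big|\sum_{i\le j}(l_i-l_i')\Big|.
$$
Replacing $U_1$ by $OU_1$ amounts to replacing $S$ by $O^TSO$. On the event $\|S\|\le R$, Lemma 4 thus yields

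$$
\mathfrak p(OU_1)\le\exp\{n\zeta_1(\delta)\}\,\mathfrak p(U_1)\quad(O\in\mathcal O),\qquad 
\zeta_1(\delta)=\kappa\{k\delta/2+\zeta(\delta)\}. \tag{19}
$$

*Step 3: $Q\bar b$ is small.* On $\mathcal C$, the function $u$ is bounded and $\operatorname{Im}u$ is bounded away from zero. By Proposition 1(a), the limit of $d_j/n$ is at least a constant times $|W_j|$. By (9), the limit of $\|E_jb_*\|^2$ is at most a constant times $|W_j|$. Hence there is a constant $C_0$, *independent of $\delta$*, such that the event
$$
\mathcal G=\{\|S\|\le R,\ \ d_j\ge1\text{ and }\|Q_jb_*\|^2\le C_0d_j/n\text{ for all }j\}
$$
has probability tending to one. This event is invariant under $U_1\mapsto OU_1$.

Fix $(X,U_1)\in\mathcal G$, and draw $O$ uniformly from $\mathcal O$. Then $(Q\bar b)^TOb_*$ is distributed as $\sum_j\|Q_j\bar b\|\,\|Q_jb_*\|\,\xi_j$. The $\xi_j$ are independent, and $\xi_j$ is a coordinate of a uniform unit vector in $\mathbb R^{d_j}$. We have $E\exp(s\xi_j)\le\exp\{s^2/(2d_j)\}$ and $\|\bar b\|\le\kappa$. So the sum exceeds $\eta>0$ with probability at most $\exp\{-n\eta^2/(2C_0\kappa^2)\}$.

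In the posterior integral, substitute $OU_1$ for $U_1$, which preserves the prior, and average over $O$. By (19),
$$
P\{\mathcal G,\ (Q\bar b)^Tb_*>\eta\mid X\}\le\exp\Big[n\Big\{\zeta_1(\delta)-\frac{\eta^2}{2C_0\kappa^2}\Big\}\Big].
$$
This tends to zero if $\delta$ is small enough for the given $\eta$. Therefore

$$
E\|Q\bar b\|^2=E\{(Q\bar b)^Tb_*\}\le\eta+o(1). \tag{20}
$$

*Step 4: conclusion.* Since each $Q_j$ is a function of $X$,
$$
E\|b_*-\bar b\|_S^2\ge\sum_jy_jE\|Q_j(b_*-\bar b)\|^2\ge\sum_jy_jE\|Q_jb_*\|^2-R\,E\|Q\bar b\|^2.
$$
Moreover,
$$
y_j\|Q_jb_*\|^2\ge\frac{y_j}{y_j+\delta}\min_\phi\|E_j(b_*-\phi e)\|_{S}^2.
$$
By (9), this minimum converges in probability to
$$
\theta\min_\phi\int(1-t\phi)^2P_t(W_j)\,d\Pi(t)\ \ge\ \theta\int_{W_j}v(x)\,dx.
$$
Combine these bounds with (18) and (20). Letting $n\to\infty$, then $\delta\to0$, and then $\eta\to0$ gives $\liminf(1-1/\bar L)\ge\int_{\mathcal C}v$. Finally, let $\mathcal C$ increase to $\mathcal B$ and use (6). □

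## Appendix 2

**Proof of Theorem 3(b).** Let $\gamma=1$ and $\ell=\log\kappa$. We must show that $1-r^*\sim4a\ell^2/\pi^2$.

*Lower bound on $1-r^*$.* Let $g\ge0$ be bounded on $(0,1]$ and vanish near zero. Given $H$, put
$$
\Phi(x)=\int_0^1\frac{g(\rho)\,d\rho}{x+\lambda_H(\rho)}.
$$
By (12), $\{1-\Gamma(\rho,\rho')\}^{-1}\le1+1/(\rho+\rho')$. Hence (11) gives, for every $H$,

$$
1-r_t(\Phi)\ge t\{I_g(t)-J_g(t)\}, \tag{21}
$$

where
$$
I_g(t)=2\int_0^1\frac{g(\rho)\,d\rho}{t+\rho},\qquad 
J_g(t)=t\int_0^1\!\!\int_0^1\frac{g(\rho)g(\rho')}{(t+\rho)(t+\rho')}\Big(1+\frac1{\rho+\rho'}\Big)d\rho\,d\rho'.
$$

We first choose a function $g$ and then truncate it. Fix $0<C<4/\pi^2$. For $N\ge1$, let $h(s)=Cs^2/(s+N)$ and $g(\rho)=h(1-\log\rho)$. The function $h$ is increasing, $h'\le C$, and $h(s)/s^2$ is decreasing. Put $\sigma=1-\log t$. As $t\to0$, uniformly in $N$,
$$
J_g(t)\le\{\tfrac{\pi^2}4+o(1)\}h(\sigma)^2,\qquad 
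h(\sigma)^2\le\{2C+o(1)\}\int_1^\sigma h,\qquad 
I_g(t)\ge\{2-o(1)\}\int_1^\sigma h.
$$

For the first bound, substitute $\rho=ty$ and $\rho'=ty'$. Use $g(ty)\le h(\sigma)\{1+\sigma^{-1}\log_+(1/y)\}^2$, dominated convergence, and
$$
\int_0^\infty\!\!\int_0^\infty\frac{dy\,dy'}{(1+y)(1+y')(y+y')}=\int_0^\infty\frac{\log y}{y^2-1}\,dy=\frac{\pi^2}4.
$$
The summand $1$ in $J_g$ contributes only $O\{t\sigma^2h(\sigma)^2\}$. The second bound follows by integrating $(h^2)'\le2Ch$. The third follows from $I_g(t)\ge2\int_1^\sigma h-2h(\sigma)$ and $\int_1^\sigma h\ge h(\sigma)\int_1^\sigma(s/\sigma)^2ds$.

For $t$ bounded away from zero, $J_g/I_g=O(1/N)$. We can therefore fix $N$ and $\vartheta<1$ such that $J_g\le\vartheta I_g$ on all of $(0,1]$.

Now apply (21) to $\tilde g=g\,1_{[a\ell^2,1]}$. For $a\le t\le a\ell$, we have uniformly
$$
I_{\tilde g}(t)=\{C+o(1)\}\ell^2,\qquad J_{\tilde g}(t)=O(t/a)=O(\ell).
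$$
For $t\ge a\ell$, the difference $I_g-I_{\tilde g}$ is $O(\ell\log\ell)$, and it is $o(1)$ when $t\ge\sqrt a$. Meanwhile $I_g$ is bounded below, and is at least a constant times $\ell^2$ when $t\le\sqrt a$. Thus $I_{\tilde g}=\{1-o(1)\}I_g$ uniformly for $t\ge a\ell$. Since $J_{\tilde g}\le\vartheta I_g$ and $tI_g(t)$ is increasing, the right side of (21) is at least a constant times $a\ell^3$ on this range.

The two ranges together give $1-r^*\ge\{C+o(1)\}a\ell^2$.

*Upper bound on $1-r^*$.* Take $H=\delta_1$. Then $\mathcal B=(0,4)$, $\operatorname{Im}u(x)\le\sqrt x$, and $D_t(x)=(1-t)x+t^2>0$. In particular, every $P_t$ is carried by $\mathcal B$.

Let $d\Pi\propto t^{-1}dG$, where $G$ is the finite measure on $[a,1]$ defined by
$$
G[a,t]=M(-\log t),\qquad M(s)=\frac{\ell+\sqrt\ell}{s+\sqrt\ell}.
$$
It has a unit atom at $a$, so $\int t^{-1}dG\ge\kappa$. Also $M^2/|M'|=\ell+\sqrt\ell$. Optimizing $\Phi$ pointwise and substituting $x=y^2$ gives

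$$
1-r^*\le\frac{2a}\pi\int_0^2y^2\,\frac{k_1(y)^2}{k_2(y)}\,dy,\qquad 
k_j(y)=\int\frac{t^{j-1}\,dG(t)}{D_t(y^2)}. \tag{22}
$$

Consider first $a\ell\le y\le1/\ell$, and put $s=-\log y$. Split the integral for $k_1$ at $t=y\sqrt\ell$, and restrict that for $k_2$ to $[y/\ell,y\ell]$. A shift of $s$ by $O(\log\ell)$ changes $M$ and $M'$ by a factor $1+o(1)$, and the total mass of $G$ is $1+\sqrt\ell$. Hence, uniformly,
$$
k_1\le\{1+o(1)\}\frac{M(s)}{y^2},\qquad k_2\ge\{1-o(1)\}\frac{\pi|M'(s)|}{2y}.
$$
This range contributes at most $\{4/\pi^2+o(1)\}a\ell^2$ to (22).

On the rest of $[a,2]$, the same bounds hold up to constant factors, with $s$ replaced by $\max(s,0)$, because $D_t(y^2)$ is comparable to $y^2+t^2$. This set has logarithmic length $O(\log\ell)$ and contributes $O(a\ell\log\ell)$. For $y<a$, we have $k_1=O(a^{-2})$ and $k_2\ge1/(2a)$, so the contribution is $O(a)$.

Thus $1-r^*\le\{4/\pi^2+o(1)\}a\ell^2$. Letting $C\uparrow4/\pi^2$ in the lower bound completes the proof. □

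## References

Bodnar, T., N. Parolya, and W. Schmid (2018). Estimation of the global minimum variance portfolio in high dimensions. *European Journal of Operational Research* 266(1), 371–390.

Bodnar, T., N. Parolya, and E. Thorsén (2024). Two is better than one: Regularized shrinkage of large minimum variance portfolios. *Journal of Machine Learning Research* 25.

Dicker, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli* 22(1), 1–37.

Ding, X., Y. Li, and F. Yang (2024). Eigenvector distributions and optimal shrinkage estimators for large covariance and precision matrices. arXiv:2404.14751.

Donoho, D. L. and B. Ghorbani (2018). Optimal covariance estimation for condition number loss in the spiked model. arXiv:1810.07403.

Frahm, G. and C. Memmel (2010). Dominating estimators for minimum-variance portfolios. *Journal of Econometrics* 159(2), 289–302.

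Ledoit, O. and S. Péché (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probability Theory and Related Fields* 151, 233–264.

Ledoit, O. and M. Wolf (2017). Nonlinear shrinkage of the covariance matrix for portfolio selection: Markowitz meets Goldilocks. *Review of Financial Studies* 30(12), 4349–4388.

Lu, T., G. J. Goodhill, and H. Hu (2026). Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122.

Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *The Annals of Statistics* 50(4), 2157–2178.

Oh, S.-Y., B. Rajaratnam, and J.-H. Won (n.d.). On the solution path of regularized covariance estimators. Manuscript.

Rubio, F. and X. Mestre (2011). Spectral convergence for a general class of random matrices. *Statistics & Probability Letters* 81(5), 592–602.

Silverstein, J. W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *Journal of Multivariate Analysis* 55(2), 331–339.

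Silverstein, J. W. and S.-I. Choi (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *Journal of Multivariate Analysis* 54(2), 295–309.

Won, J.-H., J. Lim, S.-J. Kim, and B. Rajaratnam (2013). Condition-number-regularized covariance estimation. *Journal of the Royal Statistical Society: Series B* 75(3), 427–450.
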